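# On the number of real roots in linear regression without correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic approach to linear regression without correspondences replaces the unknown permutation of $m$ observations by $n$ power-sum equations in the $n$ regression parameters. This system is known to have between $1$ and $n!$ complex roots, whatever the noise. We ask how many of them are real. For a Gaussian design with $m\le e^{10n}$ the answer is governed by $L=\min\{\log(m/n),2n\}$: with high probability there are $n!\,(2/(eL))^{n/2}e^{L/4}$ real roots, up to a factor $\exp O(n\log n/L^{1/4})$. Thus polynomially many observations give $(n!)^{1-o(1)}$ real roots, far more than the square-root law for random systems suggests. On the exponential scale the count keeps decreasing until $m=e^{2n}$, where it freezes at $\sqrt{n!}\,e^{-n/2+o(n)}$. The formula holds for exact data whenever $m/n\to\infty$, and for every noise level once $m$ exceeds a fixed power of $n$. The noise plays no role because, even for exact data, the normalized right-hand side of the system is asymptotically independent of its left-hand side in total variation.

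**Index Terms.** linear regression without correspondences, unlabeled sensing, power sums, real roots, random polynomial systems, orthogonal polynomials

## 1 Introduction

Bézout's theorem determines the number of complex roots of a generic polynomial system. The number of real roots has no generic value, so one asks for its typical value under a probability distribution. The best known answer, due to Kostlan [1] and Shub and Smale [2], is that a natural Gaussian system has on average the square root of the Bézout number of real roots. We study this question for a system whose randomness comes from data.

### 1.1 The Power-Sum System

In linear regression without correspondences one observes a matrix $A\in\mathbb R^{m\times n}$ with rows $a_i^\top$ and a vector
$$y=\Pi(A\xi^*+\sigma\varepsilon)\in\mathbb R^m, \tag{1}$$
where the permutation matrix $\Pi$, the parameter $\xi^*$ and the noise $\varepsilon$ are unknown. Tsakiris, Peng, Conca, Kneip, Shi and Choi [3] remove $\Pi$ with the power sums $p_j(z)=z_1^j+\dots+z_m^j$, obtaining
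$$\mathcal P:\qquad p_j(Ax)=p_j(y),\qquad j=1,\dots,n. \tag{2}$$
They prove that for generic $A$ and every $y$ this system has at least one and at most $n!$ complex roots. Their algorithm computes all of them and examines their real parts. Since $\xi^*$ is real, the following question is natural.

**Problem 1.** *Determine the typical number $N$ of real roots of $\mathcal P$, as a function of $m$, $n$ and $\sigma$.*

### 1.2 Prior Art

The equations (2) also appear in [4], [5]. Liang, Lu, Tsakiris and Zhi [6] showed that the associated field extension has degree $n!$, and that for generic exact data one further power sum singles out $\xi^*$. Recovery from other collections of power sums is studied in [7]. We know of no estimate for the typical value of $N$ beyond $N\le n!$, nor of a proof that the noisy system usually has a real root.

For independent Gaussian polynomials, the square-root law [1], [2] was strengthened to a concentration theorem by Wschebor [8] and, for mixed degrees, by Subag [9]. These results do not apply to (2), whose equations are non-Gaussian and share the same $m$ linear forms. There is nevertheless a connection. For the orthonormal Hermite polynomial $\mathsf h_j$, the function $m^{-1/2}\sum_i\mathsf h_j(a_i^\top x)$ has the Kostlan covariance $(x^\top x')^j$ on the unit sphere. However, its Gaussian approximation requires $m$ to be exponential in $j$, as discussed in [10].

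On the statistical side, Gong, Wu and Xu [10] proved that $A$ and $y$ are asymptotically independent when $\xi^*$ is a uniform unit vector, $\Pi$ is uniform, $n\le m/\log^3m$ and $\sigma^2\ge(1+\epsilon)\pi^2/(3n\log n)$. The underlying second-moment computation goes back to Bai and Hsing [11]; see also [12]. We use a version of it in (12) below. At $\sigma=0$ it must be supplemented, because then $y$ is certainly dependent on $A$.

### 1.3 Contributions

We answer Problem 1 for Gaussian data. We determine the exponent of $n!$ in $N$, and for $\log m\gg\log^4n$ we determine $N$ up to a factor $e^{o(n)}$ (Theorems 1 and 3). We also show that the system $\mathcal P$, up to the scale of $y$, cannot distinguish exact observations from pure noise (Theorem 2). This contrasts with [6], where one more equation identifies $\xi^*$. Algorithmic consequences are given in §3.

## 2 Theoretical Contributions

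We address two questions:

1. How many real roots does $\mathcal P$ have for exact data?
2. How does that number change with the noise?

We fix the model in §2.1, rewrite the system in §2.2, state the answers in §2.3 and prove them in §2.4. Three general tools are proved in Appendices A–C.

### 2.1 The Data Model

The entries of $A$ and $\varepsilon$ are independent standard Gaussians, and $\xi^*$ is a unit vector. We allow $\sigma=\infty$, meaning $y=\Pi\varepsilon$. The number $N$ is unchanged if $y$ is permuted or rescaled, and by rotation invariance its law does not depend on $\xi^*$.

**Example 1.** If $m=n$, the roots are the points $A^{-1}\Pi'y$ for all permutation matrices $\Pi'$. Hence $N=n!$ almost surely, for every $\sigma$.

**Example 2.** If $n=2$, we intersect a line and a circle in the range of $A$. They meet exactly when $p_1(y)^2/p_2(y)$ is at most the squared length of the projection of $(1,\dots,1)$ onto that range. For $\sigma=0$ this always holds. For $\sigma=\infty$ and $m\to\infty$, its probability tends to $\mathbb P(\chi_1^2\le\chi_2^2)=1/\sqrt2$, the two variables being independent. So for small $n$ the noise does matter.

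From now on $n\to\infty$, and $m=m(n)$ satisfies
$$m/n\to\infty,\qquad m\le e^{10n}. \tag{3}$$
The number $10$ can be replaced by any larger constant. We write *whp* for "with probability tending to one", and $X\approx Y$ if the total variation distance between the laws of $X$ and $Y$ tends to zero. The letters $C,c$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Put
$$L=\min\{\log(m/n),\,2n\},\qquad N_*=n!\Big(\frac{2}{eL}\Big)^{n/2}e^{L/4},\qquad \Delta=\frac{n\log n}{L^{1/4}}.$$

### 2.2 Rewriting $\mathcal P$ via Orthogonal Polynomials

The system says that $\sum_iq(a_i^\top x)=\sum_iq(y_i)$ for every polynomial $q$ of degree at most $n$. We choose a basis adapted to the interval that the observations fill densely.

Let $\varphi$ be the standard Gaussian density. Define $R>0$ by
$$m\varphi(R)=Kn,$$
where $K$ is a large absolute constant fixed in Lemma 2. Then $R^2=2\log(m/n)+O(1)$, so $R^2\asymp L$, and $R^2\le20n$. Let $\mu$ be the measure with density $m\varphi$ on $[-R,R]$, and let $\|q\|$ be the norm of $L^2(\mu)$. Let $H$ be the space of polynomials of degree at most $n$ with $\int q\,d\mu=0$, and let $\psi=(\psi_1,\dots,\psi_n)^\top$ be an orthonormal basis of $H$. Set
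$$\Psi(z)=\sum_{i=1}^m\psi(z_i),\qquad F(x)=\Psi(Ax),\qquad N(A,b)=\#\{x\in\mathbb R^n:F(x)=b\}.$$
Then $N=N(A,\Psi(y))$.

Call an entry $z_i$ *inner* if $|z_i|\le R$, and *outer* otherwise. If $t=(t_1,\dots,t_l)$ lists the outer entries, then
$$\Psi(z)=S(z)+u(t),\qquad S(z)=\sum_{\rm inner}\psi(z_i),\qquad u(t)=\sum_{j=1}^l\psi(t_j).$$
For standard Gaussian $z$, the vector $S(z)$ has mean zero and identity covariance. Whp there are $l\le5Kn/R$ outer entries, all in $[-n,n]$. They are few, but $u(t)$ can be exponentially large, and this is the main difficulty. Finally, define
$$G=\int\psi'\psi'^\top d\mu,\qquad \Gamma(z)=\sum_{i=1}^m\psi'(z_i)\psi'(z_i)^\top .$$
We will show that $N$ is close to $e^{-n/2}\sqrt{\det G}$ on the exponential scale.

### 2.3 Main Results

#### 2.3.1 Exact data

**Theorem 1.** *Assume (3) and $\sigma=0$. Then whp*
$$|\log N-\log N_*|\le C\Delta. \tag{4}$$

We always have $\Delta=o(n\log n)$. Hence, if $\log m=n^{\beta+o(1)}$ with $0\le\beta\le1$, then whp
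$$N=(n!)^{1-\beta/2+o(1)}.$$
In particular $N=(n!)^{1-o(1)}$ when $m$ is polynomial in $n$. If $\log m\gg\log^4n$, then $\Delta=o(n)$ and (4) gives the exponential factor as well.

**Example 3.** Let $m=\lfloor e^{\lambda n}\rfloor$ with $\lambda$ fixed. Then, in probability,
$$\frac1n\log\frac{N}{\sqrt{n!}}\longrightarrow\begin{cases}\frac12\log\frac2\lambda+\frac\lambda4-1,&0<\lambda\le2,\\[2pt]-\frac12,&2\le\lambda\le10.\end{cases}$$
The limit is strictly decreasing up to $\lambda=2$ and constant afterwards.

#### 2.3.2 Corrupted data

Let $\bar p(y)=(p_j(y/|y|))_{j\le n}$ be the normalized right-hand side of (2). The pair $(A,\bar p(y))$ determines the roots of $\mathcal P$ up to a common positive factor.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $n^{C_0}\le m\le e^{10n}$, let $\xi^*$ be uniform on the unit sphere, and let $g$ be a standard Gaussian vector of $\mathbb R^m$ independent of $A$. Then, uniformly in $\sigma\in[0,\infty]$,*
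$$(A,\bar p(y))\approx(A,\bar p(g)).$$

**Theorem 3.** *If $n^{C_0}\le m\le e^{10n}$, then (4) holds whp, uniformly in $\sigma\in[0,\infty]$.*

In particular, the noisy system is whp consistent over $\mathbb R$, however large the noise.

### 2.4 Proofs

We prove the lower bound for $\sigma=0$ (§2.4.2) and the upper bound for $\sigma=\infty$ (§2.4.6). Theorem 2 then transfers each bound to every noise level. Constants are fixed in the order $K$, $C_1$, $B$, $C_0$. Within the proofs, $C$ never depends on $B$ or $C_0$.

#### 2.4.1 Gram matrices and Jacobians

The first lemma is a computation in weighted potential theory, in the manner of [13].

**Lemma 1.** *We have $I\preceq G\preceq Cn^4I$ and $e^{-n/2}\sqrt{\det G}=N_*e^{O(\Delta)}$.*

*Proof.* The lower bound on $G$ is the Poincaré inequality for a Gaussian restricted to an interval. The upper bound is Proposition A1(ii).

Let $h_j$ be the minimum of $\int_{-R}^Rq^2\varphi$ over monic $q$ of degree $j$. In the bases of orthonormal polynomials, differentiation on $H$ is triangular with diagonal entries $j\sqrt{h_{j-1}/h_j}$. Hence $\sqrt{\det G}=n!\sqrt{h_0/h_n}$. Put $b=\min\{R,2\sqrt n\}$. Since $b^2=2L+O(1)$, it suffices to prove
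$$\log h_n=2n\log(b/2)-b^2/4+O(\log n). \tag{5}$$

Let $\omega$ be the arcsine law on $[-b,b]$. It satisfies $\int t^2d\omega=b^2/2$ and $\int\log|t-\zeta|\,d\omega(t)\ge\log(b/2)$ for all $\zeta\in\mathbb C$. Jensen's inequality with respect to $\omega$ gives the lower bound in (5).

If $R\ge2\sqrt n$, the Hermite polynomial gives $h_n\le n!$, which is the upper bound. Otherwise let $\omega_1$ be the image of $(n-\frac{R^2}4\cos2\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $\vartheta\mapsto R\cos\vartheta$. It has mass $n$, and $0\le\omega_1\le2n\omega$. The expansion
$$\log|2\cos\vartheta-2\cos\vartheta_0|=-\sum_{j\ge1}\tfrac2j\cos j\vartheta\cos j\vartheta_0$$
gives
$$\int\log|t-\tau|\,d\omega_1(\tau)=n\log(R/2)+t^2/4-R^2/8,\qquad |t|\le R.$$
Cut $[-R,R]$ into $n$ intervals of unit $\omega_1$-mass, and let $q$ be monic with one zero in each. The function $\tau\mapsto\log\max\{|t-\tau|,n^{-4}\}$ has variation $O(\log n)$, and the truncation changes its $\omega_1$-integral by $O(1)$. Thus $q^2\varphi\le n^C(R/2)^{2n}e^{-R^2/4}$ on $[-R,R]$, which proves (5). ∎

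The next lemma is in the spirit of the bounds of Coppersmith–Rivlin [14] and Rakhmanov [15] for equally spaced nodes.

**Lemma 2.** *Let $K$ be large enough, and let $y\sim\mathcal N(0,s^2I_m)$ with $1\le s\le1+n^{-5}$. Whp, $\|q\|^2\le n^C\sum_iq(y_i)^2$ for all $q$ of degree at most $n$. In particular $\Gamma(y)\succeq n^{-C}G$.*

*Proof.* We first show that whp, for all such $q$,
$$\max_{[-R,R]}|q|\le n^C\max_i|q(y_i)|. \tag{6}$$
Let $g_b$ be the Green function of $\mathbb C\setminus[-b,b]$ with pole at infinity, and put $V=nR\int_R^{R+1/R}g_b\,db$. Then $V\ge0$, and $V=0$ on $[-R,R]$. Since
$$|\nabla g_b(\zeta)|=|\zeta^2-b^2|^{-1/2}\le\big(R\,\big||\zeta|-b\big|\big)^{-1/2},$$
the function $V$ is $3n$-Lipschitz. By the maximum principle, $|q|e^{-V}$ attains its supremum over $\mathbb C$ at a real point $t_0$ with $|t_0|\le R+1/R$. Therefore
$$\max_{[-R,R]}|q|\le|q(t_0)|,\qquad |q(\zeta)|\le|q(t_0)|e^{3n|\zeta-t_0|}\quad(\zeta\in\mathbb C).$$

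Put $\epsilon=1/(100n)$ and $\nu=\lceil\log n\rceil$. Divide the line into intervals of length $\epsilon$, and call $4\nu$ consecutive intervals inside $[-R-2/R,R+2/R]$ a window. Each of these intervals contains on average at least $cK$ entries of $y$. So a given window has $2\nu$ or more empty intervals with probability at most $2^{4\nu}e^{-cK\nu}\le n^{-3}$. Whp this happens in no window. Then $t_0$ lies in a window containing $\nu$ entries that are pairwise at least $\epsilon$ apart.

Interpolate $q$ at these entries. The absolute values of the Lagrange coefficients at $t_0$ sum to at most $(8\nu)^{\nu-1}/(\nu-1)!\le(8e)^\nu$. Hermite's remainder formula on the circle $|\zeta-t_0|=16\nu\epsilon$ bounds the error at $t_0$ by $3^{-\nu}e^{0.48\nu}|q(t_0)|\le|q(t_0)|/2$. This proves (6).

Now cut $[-R,R]$ into at most $n^4$ intervals $\mathcal I$ of length at most $n^{-3}$. Whp, each one with $\mu(\mathcal I)\ge n$ contains at least $\mu(\mathcal I)/2$ entries. For $t,\tau\in\mathcal I$ we have $q(t)^2\le2q(\tau)^2+2|\mathcal I|\int_{\mathcal I}q'^2$. Averaging over $t$ and over the entries $\tau$ gives, for those intervals,
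$$\int_{\mathcal I}q^2d\mu\le4\sum_{y_i\in\mathcal I}q(y_i)^2+4n^{-6}\int_{\mathcal I}q'^2d\mu.$$
By Proposition A1(ii), the last terms sum to $o(\|q\|^2)$. The remaining intervals contribute at most $n^5\max_{[-R,R]}q^2$, which (6) controls. ∎

**Lemma 3.** *Fix $\xi\neq0$, and put $\theta=\xi/|\xi|$ and $y=A\xi$. Almost surely $D\Psi(y)=\Gamma(y)^{1/2}W^\top$, where $W=W(y)$ has orthonormal columns. Whp,*
$$|\det W^\top A|\ge n^{-C}\sqrt{m\,(n-1)!},\qquad \|(W^\top A)^{-1}\|_{\rm op}\le n^2.$$

*Proof.* The row space of $D\Psi(y)$ is $\{(q(y_i))_i:\deg q<n\}$. It has dimension $n$ and contains $y$. The restriction of $A$ to $\theta^\perp$ is independent of $y$. So in suitable orthonormal bases
$$W^\top A=\begin{pmatrix}|A\theta|&h^\top\\0&Z\end{pmatrix},$$
where $h$ and $Z$ are standard Gaussian. Now $(\det Z)^2$ is a product of independent variables $\chi^2_1,\dots,\chi^2_{n-1}$. Its logarithm has mean $\log(n-1)!+O(\log n)$ and variance $O(\log n)$. Moreover $\|Z^{-1}\|_{\rm op}\le n$ whp [16]. Both claims follow. ∎

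We also record a consequence of Stirling's formula:
$$\operatorname{vol}(\mathbb S^{n-1})\sqrt{(n-1)!}=(2\pi)^{n/2}n^{O(1)}. \tag{7}$$

#### 2.4.2 The lower bound

**Proposition 1.** *Under (3) and for $\sigma=0$, whp $N\ge N_*e^{-C\Delta}$.*

*Proof.* We show that $F$ has a large Jacobian but maps most points into a small set, so it must cover that set many times.

Let $\xi$ be uniform on $\Omega_0=\{1\le|\xi|\le1+1/(n\sqrt m)\}$, and let $y=A\xi$. This does not change the law of $N$. The law of $y$ is within $O(1/n)$ of the standard Gaussian law in total variation. We may therefore use the latter for events that depend only on $y$.

*Inner entries.* Let $\kappa(t)$ be the maximum of $q(t)^2$ over $\deg q\le n$, $\|q\|\le1$. Both $|\psi(t)|^2$ and $|G^{-1/2}\psi'(t)|^2$ are at most $\kappa(t)$. Split $[-R,R]$ into the edge, where $R^2-t^2\le1$, and the bulk. Proposition A1(i) gives
$$\int_{\rm edge}\kappa\,d\mu\le\frac{Cn}R,\qquad\int_{\rm bulk}\kappa^2d\mu\le Cn\int_{-R}^Re^{-(R^2-t^2)/2}dt\le\frac{Cn}R. \tag{8}$$
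Write $S(y)=S_1+S_2$, the centered contributions of the edge and the bulk. Then $\mathbb E|S_1|^2\le Cn/R$, $\mathbb E|S_2|^2\le n$ and $\operatorname{Var}|S_2|^2\le Cn$. Hence whp $|S(y)|\le\sqrt n\,(1+C\Delta/n)$. The ball of this radius, enlarged by $1$, has volume at most $(2\pi e)^{n/2}e^{C\Delta}$.

*Outer entries.* Given their number $l$, they are independent with density at most $n$. Put $J=\det(I+Du^\top Du)^{1/2}$, evaluated at the outer entries. Since $|\psi'|\le n^{Cn}$ on $[-n,n]$, whp $1\le J\le e^{n^3}$. Also $l\log n\le C\Delta$. Proposition B1 and the previous paragraph give deterministic sets $\mathcal T_{l,j}\subset\mathbb R^n$ with
$$\operatorname{vol}\mathcal T_{l,j}\le2^j(2\pi e)^{n/2}e^{C\Delta}, \tag{9}$$
such that whp $F(\xi)\in\mathcal T_{l,j}$ for the integer $j$ with $2^j\le J<2^{j+1}$.

*The Jacobian.* Write $\Gamma(y)=\Gamma_{\rm in}+\Gamma_{\rm out}$, where $\Gamma_{\rm out}=Du\,Du^\top$, and put $\hat G=G+\Gamma_{\rm out}$. Since $\Gamma_{\rm out}$ has rank at most $l$ and $G\preceq Cn^4I$,
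$$\det\hat G\ge n^{-Cl}J^2\det G.$$
Split $G^{-1/2}\Gamma_{\rm in}G^{-1/2}-I=E_1+E_2$ into its centered edge and bulk parts. By (8), the nuclear norm $\|E_1\|_*$ and the squared Frobenius norm $\|E_2\|_F^2$ have expectations at most $Cn/R$.

Let $X=\hat G^{-1/2}\Gamma(y)\hat G^{-1/2}$. Then $X-I=Y^\top(E_1+E_2)Y$ for the contraction $Y=G^{1/2}\hat G^{-1/2}$. By Weyl's inequalities, at most $4\|E_1\|_*+16\|E_2\|_F^2$ eigenvalues of $X$ lie below $1/2$. By Lemma 2, whp all eigenvalues exceed $n^{-C}$. Using $-\log x\le2|x-1|$ for $x\ge1/2$, we obtain
$$-\log\det X\le C(\|E_1\|_*+\|E_2\|_F^2)\log n+2\sqrt n\,\|E_2\|_F .$$
The right side has expectation $O(n\log n/R+n/\sqrt R)=o(\Delta)$. Thus whp $\det\Gamma(y)\ge e^{-C\Delta}J^2\det G$. Together with Lemma 3 and (7), this gives whp
$$|\det DF(\xi)|\operatorname{vol}\Omega_0\ge J\,(2\pi)^{n/2}\sqrt{\det G}\;e^{-C\Delta}. \tag{10}$$

*Counting.* Fix $A$, $l$, $j$ and a number $N_0$. Let $\mathcal W\subset\Omega_0$ consist of the $\xi$ that satisfy (10), $J\ge2^j$, $F(\xi)\in\mathcal T_{l,j}$ and $N(A,F(\xi))\le N_0$. The area formula gives $\int_{\mathcal W}|\det DF|\le N_0\operatorname{vol}\mathcal T_{l,j}$. The factors $2^j$ from (9) and (10) cancel, leaving
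$$\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\Omega_0}\le\frac{N_0\,e^{n/2+C\Delta}}{\sqrt{\det G}}.$$
Sum over the $O(n^4)$ pairs $(l,j)$, average over $A$, and apply Lemma 1. ∎

#### 2.4.3 Small perturbations of the right-hand side

Let $\xi=s\theta$, with $s=|\xi|$, now be uniform on $\Omega=\{1\le|\xi|\le1+n^{-5}\}$. Let $A'$ be an independent copy of $A$, and put $A_\tau=A\cos\tau+A'\sin\tau$. The next lemma uses integration by parts, a standard device for the laws of polynomial maps [17].

**Lemma 4.** *Let $r=n^{-C_1}$, where $C_1$ is a large enough absolute constant. Uniformly in $\tau\in[0,r]$ and $v\in[-r,r]^n$,*
$$(A,A',\Psi(A\xi))\approx(A,A',\Psi(A_\tau\xi)+v).$$

*Proof.* For $t\in[0,1]$ define
$$\Phi_t(\xi)=\Psi(A_{t\tau}\xi)+tv,\qquad V_t=(D\Phi_t)^{-1}\partial_t\Phi_t,\qquad\chi_t=(1+n^{16}|V_t|^2)^{-1}.$$
In the notation of Lemma 3, applied to $A_{t\tau}$,
$$V_t=(W^\top A_{t\tau})^{-1}\big(\tau W^\top A_{t\tau+\pi/2}\,\xi+\Gamma^{-1/2}v\big).$$
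The matrices $A_{t\tau}$ and $A_{t\tau+\pi/2}$ are independent and standard Gaussian. By Lemmas 2 and 3, whp $|V_t|\le rn^C$. So $\mathbb E(1-\chi_t)\to0$ if $C_1$ is large.

For smooth $h$ with $|h|\le1$, and almost every $\xi$,
$$\chi_1h(\Phi_1)-\chi_0h(\Phi_0)=\int_0^1\Big[(\partial_t\chi_t)\,h(\Phi_t)+\chi_tV_t\cdot\nabla_\xi(h\circ\Phi_t)\Big]dt.$$
As a function of the angle $t\tau$, the cutoff $\chi_t\in[0,1]$ is a ratio of trigonometric polynomials of degree $O(n^2)$. Its variation over a period is therefore $O(n^2)$. By stationarity, $\mathbb E|\partial_t\chi_t|\le Cn^2\tau$.

Each coordinate of $\chi_tV_t$ is a rational function of $\xi$ of degree $O(n^2)$, bounded by $n^{-8}$. Its variation along a line is thus $O(n^{-6})$. A line meets $\Omega$ in at most two intervals. Integrating by parts along coordinate lines, we bound the average of the second term over $\Omega$ by
$$Cn\cdot n^{-6}\operatorname{vol}(\mathbb B^{n-1})/\operatorname{vol}\Omega\le Cn^{-1/2},$$
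where $\mathbb B^{n-1}$ is the unit ball. None of these bounds depends on $h$, so we may take the supremum over $h$ before averaging over $A,A'$. ∎

#### 2.4.4 Equations that ignore the outer entries

Let $B$ be a large constant, and put $w=B\log n/R$ and $\delta=n^{-B/5}$. Assume $m\ge n^{C_0}$, with $C_0$ large in terms of $B$, so that $4w\le R$. Define $R_1>0$ by $m\varphi(R_1)=1$; then $R<R_1\le R+w/2$.

Let $\mu_1$ have density $m\varphi$ on $[-R_1,R_1]$. Let $P$ be its orthonormal polynomial of even degree $n-1$ or $n$, with positive leading coefficient. Then $P>0$ outside $[-R_1,R_1]$. By Proposition A1(i), $|P|\le Cn$ inside.

**Lemma 5.** *There is a subspace $Q\subset H$ whose codimension $k$ satisfies*
$$n\sqrt{\log n}/R\le k\le Cn\sqrt{B\log n}/R,$$
*such that every $q\in Q$ with $\|q\|=1$ has the following properties:*

*(a) $q$ vanishes to order at least $4$ at $\pm R$, and $\int t^jq\,d\mu=0$ for $0\le j\le4$;*

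*(b) $|q^{(j)}(t)|\le\delta$ for $|t|\le R+w$ and $0\le j\le3$;*

*(c) $|q(t)|+|q'(t)|\le\delta P(t)$ for $|t|\ge R+w$.*

*Proof.* Let $k_1=\lceil C_2n\sqrt{w/R}\rceil$, with $C_2$ a large absolute constant. Let $Q$ consist of the polynomials of degree at most $n-1-k_1$ that vanish to order $k_1$ at $\pm R$ and satisfy the five orthogonality conditions. Then $k_1\le k\le3k_1+5$, and (a) holds.

For $|t|\le R-w$ we have $m\varphi(t)\ge n^{B/2}$, so (b) follows there from Proposition A1(i), (ii). Next, $Rw\le10n\sqrt{w/R}$. Hence Proposition A1(iii) gives $|q|\le\exp(Cn\sqrt{w/R})$ on the discs of radius $4w$ about $\pm R$. The Schwarz lemma gains a factor $2^{-k_1}$ on the discs of radius $2w$, so there $|q|\le e^{-Rw}=n^{-B}$. Cauchy's estimates complete the proof of (b).

For (c), let $\deg f\le\deg P$ and $|t|>R_1$. The polynomial $P$ is orthogonal to $\tau\mapsto(f(t)-f(\tau))/(t-\tau)$. Applying this to $f$ and to $P$ itself gives
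$$\frac{|f(t)|}{P(t)}=\left|\frac{\int P(\tau)f(\tau)(t-\tau)^{-1}d\mu_1}{\int P(\tau)^2(t-\tau)^{-1}d\mu_1}\right|\le\frac{2|t|}{|t|-R_1}\|f\|_{L^2(\mu_1)}.$$
Take $f(t)=q(t)T_{k_1}(t/R_1)$ and $f(t)=q'(t)T_{k_1}(t/R_1)$, where $T_{k_1}$ is the Chebyshev polynomial. Both have norm at most $n^3$, by (b) and Proposition A1(ii). For $|t|\ge R+w$ the prefactor is at most $Cn$, while
$$|T_{k_1}(t/R_1)|\ge\tfrac12\exp\big(ck_1\sqrt{w/R}\big)\ge n^B,$$
because $R^2\le20n$. This proves (c). ∎

Put $d=n-k$, and choose $\psi$ so that its first $d$ coordinates span $Q$. A subscript $Q$ will denote these coordinates, and a subscript $\perp$ the other $k$. For large $n$ we have $k\ge\sqrt n$ and $k\ge5Kn/R$.

#### 2.4.5 Proof of Theorem 2

Keep $\xi=s\theta$ uniform on $\Omega$, and let $y=A\xi$. Put $\rho=r^3$, and take $B$ so large that $2\delta\le\rho n^{-5}$. The *cell* of $y$ consists of the vector $\bar S$ and the multiset $\bar t$ obtained by rounding $S(y)$ and the outer entries down to multiples of $\rho$. It is a symmetric function of $y$.

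*Step 1: uniformly in $s$, the cell is nearly independent of $A$.* Fix $s$, and let $\pi_\alpha$ be the probability of a cell $\alpha$. Whp $|S-\mathbb ES|^2\le n\log n$, and there are at most $k$ outer entries, all in $[-n,n]$. So whp the cell belongs to a deterministic family of size at most
$$M=(C\log n)^{n/2}\rho^{-n}n^{Ck}.$$
Discard from it the cells with $\pi_\alpha<1/(nM)$. The remaining family $\mathcal C$ still has probability $1-o(1)$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\mathbb E\sum_{\alpha\in\mathcal C}\frac{\mathbb P(\alpha\mid A)^2}{\pi_\alpha}=\mathbb E_t\sum_{\alpha\in\mathcal C}\frac{\mathbb P_t(\alpha,\alpha)}{\pi_\alpha}\le1+o(1). \tag{11}$$
Here $t$ is the inner product of two independent uniform unit vectors. The quantity $\mathbb P_t(\alpha,\alpha)$ is the probability that two $\mathcal N(0,s^2I_m)$ vectors $y,y'$ with correlation $t$ both have cell $\alpha$.

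Let $U_t$ be the Mehler operator, which multiplies Hermite polynomials of total degree $j$ by $t^j$. The inner sum in (11) equals $\sum_\alpha\langle f_\alpha,U_tf_\alpha\rangle$, where the $f_\alpha=\mathbf 1_\alpha/\sqrt{\pi_\alpha}$ are orthonormal symmetric functions. It is therefore at most the trace of $U_{|t|}$ on symmetric functions. This trace is the Hilbert series of the ring of symmetric polynomials:
$$\prod_{j=1}^m(1-|t|^j)^{-1}\le\exp\frac{2|t|}{1-|t|}. \tag{12}$$
Since $\mathbb P(|t|>n^{-1/8})\le2e^{-n^{3/4}/2}$, the range $|t|\le1-n^{-1/2}$ contributes at most $1+o(1)$ to (11).

For $1-n^{-1/2}<|t|<1$, the inner sum is at most
$$nM\,\mathbb P_t\big(|S_Q(y)-S_Q(y')|_\infty\le\rho\big).$$
Let $\Sigma_t$ be the covariance of this difference. For $q\in Q$, let $f$ be the function $q(s\,\cdot)\mathbf 1_{\{|s\,\cdot|\le R\}}$ minus its standard Gaussian mean. Then $m\,\mathbb Ef^2\ge\|q\|^2/2$, because the density of $\mathcal N(0,s^2)$ is $(1+o(1))\varphi$ on $[-R,R]$. The quadratic form $\Sigma_t$ takes the value $2m\langle f,(1-U_t)f\rangle$ at $q$. By the min–max principle, its $j$th smallest eigenvalue is at least $1-|t|^j$. This is always at least $1-|t|$, and for $j\ge\sqrt n$ it is at least $\sqrt n(1-|t|)/2$.

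Proposition C1 now bounds the last probability by
$$(C\rho)^d(1-|t|)^{-d/2}n^{-(d-\sqrt n)/4}.$$
The density of $t$ is at most $\sqrt n(1-t^2)^{(n-3)/2}$, and $d\le n-3$. So this range contributes at most $(C\log n)^{n/2}n^{Ck-n/4}$ to (11). By Lemma 5, $k/n\le C\sqrt{B/C_0}$. For large $C_0$ the contribution tends to zero, which proves (11).

*Step 2: from the cell to $\Psi(y)$.* Let $\tau=r^2$, and let $v$ be independent and uniform on $[-r,r]^n$. By Lemma 4,
$$(A,\Psi(y))\approx(A,\Psi(A_\tau\xi)+v).$$
By Rice's formula, the expected number of crossings of $\pm R$ by the entries of $A_{\tau'}\xi$, for $0\le\tau'\le\tau$, is at most $Cm\varphi(R)\tau=o(1)$. Away from crossings, the derivative of $S(A_{\tau'}\xi)$ has mean square at most $2\operatorname{tr}G\le Cn^5$. Thus whp the outer indices do not change, and $|S(A_\tau\xi)-\bar S|\le n^4r^2$.

This difference is much smaller than the scale $r$ of $v$. Replacing $S(A_\tau\xi)$ by $\bar S$ therefore costs $O(n^5r)=o(1)$ in total variation. Likewise, the outer entries receive Gaussian noise of scale $r^2$, so rounding them to multiples of $r^3$ costs $o(1)$. Hence
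$$(A,\Psi(y))\approx\big(A,\ \bar S+v+u(\bar t\cos\tau+sg'\sin\tau)\big),$$
where $g'$ is an independent standard Gaussian vector. The second component on the right depends only on $s$, the cell, and independent randomness. By Step 1, the law of $(A,\Psi(y))$ is close to a product law, and hence to the product of its own marginals:
$$(A,\Psi(A\xi))\approx(A,\Psi(sg)).$$
Since $\bar p$ is a scale-invariant function of $\Psi$, this proves the theorem for $\sigma=0$.

*Step 3: noise.* For $0<\sigma<\infty$, realize $\varepsilon$ as $A'\xi^*$, and put
$$\tilde A=\frac{A+\sigma A'}{\sqrt{1+\sigma^2}},\qquad A''=\frac{\sigma A-A'}{\sqrt{1+\sigma^2}}.$$
These are independent standard Gaussian matrices. The observation (1) satisfies $\bar p(y)=\bar p(\tilde A\xi^*)$, and $A=(\tilde A+\sigma A'')/\sqrt{1+\sigma^2}$. So $(A,\bar p(y))$ is obtained from the exact-data pair $(\tilde A,\bar p(\tilde A\xi^*))$ by randomizing its first component. This cannot increase the distance from independence. The case $\sigma=\infty$ is trivial. ∎

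#### 2.4.6 The upper bound

In this subsection $L\ge\log^2n$, so $m$ exceeds every fixed power of $n$. Put $f(x)=S_Q(Ax)$, which is of class $C^3$ by Lemma 5(a). Let $\Omega_1=\{x:\ ||x|-1|\le n/\sqrt m\}$.

**Lemma 6.** *The following event $\mathcal E$ holds whp. The singular values of $A$ are within $2\sqrt n$ of $\sqrt m$, and $\max_i|a_i|\le n$. Moreover, for every $x\in\Omega_1$:*

*(a) $Ax$ has at most $n^3$ outer entries;*

*(b) the first and second derivatives of $f$ at $x$ are bounded by $n^C$;*

*(c) the sum of $P(a_i^\top x)$ over the $i$ with $|a_i^\top x|\le R_1$ has modulus at most $n^C$.*

*Proof.* The first two assertions are standard Gaussian bounds. Take an $m^{-2}$-net of $\Omega_1$ with $e^{O(n^2)}$ points, and let $x$ belong to it. The number of entries with $|a_i^\top x|>R-1/R$ has mean $O(n)$. It exceeds $n^3$ with probability at most $e^{-n^3}$.

Let $h$ be $q\mathbf 1_{[-R,R]}$ for a unit vector $q\in Q$, or $P\mathbf 1_{[-R_1,R_1]}$. Then $m\int h^2\varphi=1$, and $h$ is orthogonal to the polynomials of degree at most $4$. Expanding in Hermite polynomials gives
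$$\mathbb E\sum_ih(a_i^\top x)=\sum_{j\ge3}c_j(|x|^2-1)^j,\qquad|c_j|\le\sqrt m.$$
So this mean and its first two derivatives are $O(n)$ on $\Omega_1$.

Each quantity in (b) or (c) is a sum of independent terms $X_i$ with $\sum_i\mathbb E|X_i|^p\le p!\,n^{Cp}$ for $p\ge2$. For (c) this follows from $|P|\le Cn$. For (b) it follows from Lemma 5(b) and Proposition A1(ii), since conditionally on a value of $a_i^\top x$ in $[-R,R]$, the coordinates of $a_i$ are Gaussian with means $O(R)$ and variances at most $1$. By Bernstein's inequality, each bound fails at $x$ with probability at most $2e^{-n^3}$.

A union bound covers the net. Moving from the net to any point of $\Omega_1$ changes each entry by at most $nm^{-2}$. This preserves (a), and it preserves (b) by Lemma 5(b). In (c), at most $n^3$ entries cross $\pm R_1$, each contributing $O(n)$, and the other terms change by $o(1)$ in total. ∎

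**Proposition 2.** *If $L\ge\log^2n$ and $\sigma=\infty$, then whp $N\le n^{Ck}e^{-n/2}\sqrt{\det G}$.*

*Proof.* We first randomize the right-hand side. We then integrate the $d$ equations from $Q$ over the variety defined by the other $k$, whose degree is at most $n^k$.

*Step 1: randomizing.* Let $v$ be uniform on $[-r,r]^n$. By Lemma 4, $\Psi(sg)\approx\Psi(sg)+v$, and both vectors are independent of $A$. Dilation acts on polynomials modulo constants, so $\Psi(sz)=M_s\Psi(z)+\text{const}$ for a matrix $M_s$. Rescaling $x$ gives
$$N(A,\Psi(g))\approx N(A,\Psi(g)+M_s^{-1}v).$$
The generator $q\mapsto tq'$ of dilations has norm at most $CRn^2\le n^3$. Hence $\|M_s^{\pm1}-I\|_{\rm op}\le2n^{-2}$. So the law of $M_s^{-1}v$ is at most a constant times the uniform law on $[-r',r']^n$, where $r'=(1+1/n)r$. It suffices to bound $N(A,\Psi(g)+v)$ whp for $v$ uniform on this larger cube.

Put $b=S_Q(g)$. Whp $g$ has at most $n$ outer entries, and
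$$\max_i|g_i|\le R_1,\qquad\big||g|-\sqrt m\big|\le\sqrt n,\qquad\Big|\sum_iP(g_i)\Big|\le n,\qquad\big||b|^2-d\big|\le k.$$
The last two bounds follow from Chebyshev's inequality, using $\operatorname{Var}|b|^2\le3n=o(k^2)$ for the second. Fix such a $g$. Then $|\Psi_Q(g)-b|\le n\delta$.

*Step 2: a deterministic bound.* Fix $A\in\mathcal E$. By Sard's theorem, for almost every $v_\perp$ the set
$$\mathcal X=\{x:F_\perp(x)=\Psi_\perp(g)+v_\perp\}$$
is a $d$-dimensional manifold or is empty. Let $\mathcal X_0$ be its part where $|F_Q(x)-\Psi_Q(g)|_\infty\le r'$. By the area formula,
$$\mathbb E_{v_Q}N(A,\Psi(g)+v)=(2r')^{-d}\int_{\mathcal X_0}\operatorname{Jac}(F_Q|_{\mathcal X})\,d\operatorname{vol}_d. \tag{13}$$

Let $x\in\mathcal X_0$. Since $|F(x)-\Psi(g)|\le1$, every $q$ of degree at most $n$ satisfies
$$\Big|\sum_iq(a_i^\top x)-\sum_iq(g_i)\Big|\le\|q\|.$$
Taking $q=t^2$ shows that $x\in\Omega_1$. Taking $q=P$ and using Lemma 6(c) shows that the positive numbers $P(a_i^\top x)$ with $|a_i^\top x|>R_1$ sum to at most $n^C$. By Lemmas 5(b), 5(c) and 6(a),
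$$|F_Q(x)-f(x)|+\|DF_Q(x)-Df(x)\|_{\rm op}\le\delta n^C.$$

Let $\eta=rn^{-C_3}$ for a large absolute constant $C_3$, and require of $B$ that $\delta\le\eta$. Define
$$\mathcal J(\theta)=\det\big(I/n+Df(\theta)Df(\theta)^\top\big)^{1/2},\qquad r''=(1+1/n)r'.$$
If $|\tilde x-x|<\eta$ and $\theta=\tilde x/|\tilde x|$, then $x$ and $\theta$ are joined in $\Omega_1$ by a path of length $O(\eta)$. Lemma 6(b) gives $|f(\theta)-b|_\infty\le r''$ and $\|Df(\theta)-DF_Q(x)\|_{\rm op}\le n^{-2}$. Comparing singular values, the integrand of (13) at $x$ is at most $2\mathcal J(\theta)$.

By Bézout's theorem, the projection of $\mathcal X$ to a coordinate $d$-plane has at most $n^k$ regular points in each fibre. So the volume of $\mathcal X$ in any ball of radius $\eta$ is at most $\binom nkn^k\eta^d\operatorname{vol}(\mathbb B^d)$. This is at most $n^{Ck}$ times the $n$-dimensional volume of the ball. Averaging over $\tilde x$ and applying Fubini's theorem, we bound (13) by
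$$n^{Ck}(2r')^{-d}\int_{\mathbb S^{n-1}}\mathcal J(\theta)\,\mathbf 1\{|f(\theta)-b|_\infty\le r''\}\,d\theta. \tag{14}$$

*Step 3: averaging over $A$.* Fix $\theta$ and condition on $z=A\theta$, which determines $f(\theta)$. Put $\Gamma_Q=\sum_{\rm inner}\psi_Q'(z_i)\psi_Q'(z_i)^\top$. The restriction of $Df(\theta)$ to $\theta^\perp$ is distributed as $\Gamma_Q^{1/2}Z$, where $Z$ is a standard Gaussian $d\times(n-1)$ matrix. On $\mathcal E$ the remaining column has length at most $n^C$. Since $\det(I+XY)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$,
$$\mathcal J(\theta)^2\mathbf 1_{\mathcal E}\le n^C\det(I/n+\Gamma_Q)\det(I+ZZ^\top).$$
Expanding in principal minors gives
$$\mathbb E\det(I+ZZ^\top)=\sum_j\binom dj\frac{(n-1)!}{(n-1-j)!}\le(n-1)!\sum_i\frac{n^i}{(i!)^2}\le(n-1)!\,e^{2\sqrt n}.$$

Let $G_Q=\mathbb E\Gamma_Q$. It is a principal block of $G\succeq I$, so $\det G_Q\le\det G$. The variable $\operatorname{tr}(G_Q^{-1}\Gamma_Q)$ has mean $d$ and is a sum of independent terms in $[0,\delta^2]$. By Bernstein's inequality it exceeds $d+1$ with probability at most $e^{-n^3}$. That event contributes $o(1)$ to the mean of (14), because $\mathcal J\le n^{Cn}$ on $\mathcal E$. Outside it, the arithmetic–geometric mean inequality gives $\det(I/n+\Gamma_Q)\le C\det G$.

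Finally, Proposition C1 gives
$$\mathbb P(|f(\theta)-b|_\infty\le r'')\le C(2r')^d(2\pi)^{-d/2}e^{-|b|^2/2}.$$
By (7) and $|b|^2\ge n-2k$, the expectation of (14) on $\mathcal E$ is at most $n^{Ck}e^{-n/2}\sqrt{\det G}$. Markov's inequality finishes the proof. ∎

#### 2.4.7 Proofs of Theorems 1 and 3

The number $N$ is a function of $(A,\bar p(y))$. By Theorem 2, for $m\ge n^{C_0}$ its law is the same for all $\sigma$, up to $o(1)$ in total variation. So Proposition 1 gives the lower bound in both theorems.

If $L<\log^2n$, then $\log(n!/N_*)\le\frac n2\log(eL/2)\le\Delta$, and the upper bound follows from $N\le n!$ [3]. If $L\ge\log^2n$, then, with $B$ now fixed,
$$k\log n=O\big(n\log^{3/2}n/\sqrt L\big)=O(\Delta).$$
The upper bound follows from Proposition 2, Lemma 1 and Theorem 2. ∎

## 3 Algorithmic Implications

The algorithm of [3] uses real parts of complex roots, and one might hope to shorten it by enumerating only the real roots. In the range of Theorem 3, such a list is whp nonempty at every noise level. However, for polynomial $m$ it has $(n!)^{1-o(1)}$ elements, so no method that outputs all real roots can improve the exponent of $n!$. Reducing that exponent by a fixed amount requires $m\ge\exp(n^c)$.

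One might also hope to use the real roots as a diagnostic for the regression model. Theorem 2 rules this out for large $n$. No scale-invariant statistic of $A$ and the roots of $\mathcal P$ distinguishes exact data from pure noise with non-vanishing advantage. All evidence of fit must come from information about $y$ beyond its first $n$ power sums, such as the sorting step of [3] or the additional equation of [6].

## 4 Conclusions

We counted the real roots of the power-sum system for Gaussian data. Their number moves from $(n!)^{1-o(1)}$ to $(n!)^{1/2+o(1)}$ as $\log m$ grows to order $n$, with a transition at $m=e^{2n}$. For $m\ge n^{C_0}$, its law is asymptotically unaffected by the noise.

Our estimates do not determine the factor $e^{\Theta(n)}$ when $\log m=O(\log^4n)$. They also leave open the case $m=O(n)$, the noisy case with $m<n^{C_0}$, and the case $\log m\gg n$.

## Appendix A: Weighted polynomial inequalities

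**Proposition A1.** *Let $1\le R\le5\sqrt n$, and put $\|q\|^2=m\int_{-R}^Rq^2\varphi$. Every real polynomial $q$ of degree at most $n$ satisfies:*

*(i) $m\varphi(t)q(t)^2\le C\min\{n^2,\ n(R^2-t^2)^{-1/2}\}\,\|q\|^2$ for $|t|\le R$;*

*(ii) $\|q'\|\le Cn^2\|q\|$;*

*(iii) $m|\varphi(\zeta)q(\zeta)^2|\le Cn^2e^{Cn\sqrt{h/R}}\|q\|^2$ for $\zeta\in\mathbb C$ within distance $h\le R$ of $[-R,R]$.*

*Proof.* For a constant weight these are the classical bounds for the Legendre Christoffel function, the $L^2$ Markov inequality, and the Bernstein–Walsh inequality; see [13], [18]. A Taylor polynomial $E$ of $e^{-\zeta^2/4}$ of degree $O(n)$ satisfies $|E(\zeta)e^{\zeta^2/4}-1|\le1/2$ for $|\zeta|\le2R$. By Cauchy's estimate, $|E'(t)|\le CRe^{-t^2/4}$ on $[-R,R]$. Apply the classical inequalities to $qE$, using $q'E=(qE)'-qE'$ for (ii). ∎

## Appendix B: Covering the image of a polynomial map

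The following bound is of the type found in quantitative Sard theory [19]. The comparison of successive derivatives at a random point is an idea of Kane [20].

**Proposition B1.** *Let $l\le n$, let $u:\mathbb R^l\to\mathbb R^n$ be a polynomial map of degree at most $n$, and put $J=\det(I+Du^\top Du)^{1/2}$. Let $t$ have independent coordinates with densities at most $n$. There is a set $\mathcal G$ with $\mathbb P(t\notin\mathcal G)\le C/n$ such that, for every $M$, the set*
$$u\big(\mathcal G\cap[-n,n]^l\cap\{J\le M\}\big)$$
*can be covered by $Mn^{Cl}$ unit balls.*

*Proof.* For a scalar polynomial $f$ of degree $\nu$ in one variable, $|f'|>\Lambda|f|$ can hold only within distance $\nu/\Lambda$ of a root. So it holds on a set of measure at most $2\nu^2/\Lambda$. If $f$ is vector-valued and $|f'|>\Lambda|f|$ at a point, then a standard Gaussian vector $\gamma$ satisfies $|\gamma^\top f'|>\Lambda|\gamma^\top f|/4$ there with probability at least $1/2$. By Fubini's theorem, the corresponding set has measure at most $16\nu^2/\Lambda$.

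Let $\Phi$ be the vector of maximal minors of the derivative of $t\mapsto(t,u(t))$. It has degree at most $n^2$, and $|\Phi|=J$. Let $\mathcal G$ be the set where
$$|\nabla^{j+1}\Phi|\le n^{10}|\nabla^j\Phi|\qquad\text{for all }j\ge0,$$
with Frobenius norms. Apply the preceding bound along each coordinate, to each of the at most $n^2+1$ nonzero tensors $\nabla^j\Phi$. This gives $\mathbb P(t\notin\mathcal G)\le C/n$.

Let $t\in\mathcal G$ and $\eta=n^{-11}$. By Taylor's formula, $|\Phi(t')-\Phi(t)|\le|\Phi(t)|/10$ for $|t'-t|\le\eta$. The normalized inner product of $\Phi(t)$ and $\Phi(t')$ is the product of the cosines of the principal angles between the two tangent planes of the graph of $u$. Hence, over this ball, orthogonal projection of the graph onto its tangent plane at $t$ shortens tangent vectors by a factor of at most $2$.

By lifting radial segments, the part of the graph within distance $\eta/2$ of $(t,u(t))$ projects onto a set containing a disc of radius $\eta/4$. Since $J(t')\le2J(t)$ there, the set
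$$\{t':|t'-t|<\eta,\ |u(t')-u(t)|<\eta\}$$
has Lebesgue measure at least $n^{-Cl}/J(t)$. For points whose images form a maximal $1$-separated set, these sets are disjoint and lie in $[-n-1,n+1]^l$. The bound follows. ∎

## Appendix C: A small-ball estimate

This is Esseen's Fourier method [21], with the constants needed in high dimension.

**Proposition C1.** *Let $d\le n$ and $\rho\le n^{-2}$. Let $Y$ be a sum of independent random vectors $X_i\in\mathbb R^d$ with $|X_i|\le\rho n^{-5}$, and suppose $Y$ has covariance $\Sigma\succ0$. For every $b$,*
$$\mathbb P(|Y-b|_\infty\le\rho)\le C(2\rho)^d(2\pi)^{-d/2}(\det\Sigma)^{-1/2}.$$
*If $\mathbb EY=0$, $\Sigma=I$ and $|b|\le n$, the right side may be multiplied by $e^{-|b|^2/2}$.*

*Proof.* Let $\zeta$ be independent of $Y$, with independent coordinates having characteristic function $(1-\rho|v|/n^3)_+$. The Fejér tail bound gives $\mathbb P(|\zeta|_\infty\le\rho/n)\ge1/2$.

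Let $X_i'$ be an independent copy of $X_i$. For $|v|_\infty\le n^3/\rho$ we have $|v^\top(X_i-X_i')|\le1/n$. Therefore
$$|\mathbb Ee^{\mathrm iv^\top X_i}|^2=\mathbb E\cos v^\top(X_i-X_i')\le1-(1-n^{-2})\operatorname{Var}(v^\top X_i).$$
By Fourier inversion, $Y+\zeta$ has density at most $C(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$. Integrating over the cube of half-side $(1+1/n)\rho$ about $b$ proves the first claim.

For the second, tilt the law by $e^{b^\top Y}$. Since $|b^\top X_i|\le n^{-6}$, we have $\mathbb Ee^{b^\top Y}\le Ce^{|b|^2/2}$. Under the tilted law the summands remain independent, and the covariance is at least $e^{-2n^{-6}}I$. On the cube, $b^\top Y\ge|b|^2-1$. Apply the first claim under the tilted law. ∎
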